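\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{A Polynomial Gap Between One-Shot and Amortized Leakage in Index Coding with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much more a data curator must leak when it serves its users one bit at a time rather than in long blocks. We work in the index coding guessing framework of Liu, Ding, Sadeghi, and Rakotoarivelo, with $n$ independent uniform sources, perfect decoding constraints, and an adversary without side information. The number of users may be exponentially large. For long blocks, the least maximal leakage divided by the block length tends to the broadcast rate $\beta$. It was known that the one-shot leakage can exceed $\beta$ by a factor of order $\log n$. We show that the factor can be $n^{c}$ for a constant $c>0$, even when all randomized and nonlinear mechanisms are allowed. For each fixed $k$ and infinitely many $n$, we also give systems with $\beta\le16k$ and one-shot leakage at least $(\log n)^{k/12}$. The same gaps hold between the optimal length of a binary index code and the broadcast rate. As a consequence, the clique bound and the polymatroidal bound on the leakage can both fall short by a polynomial factor. Our main tool is a converse showing that a small total leakage forces approximate decoding constraints for users who are not in the system.
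\end{abstract}

\section{Introduction}\label{sec:intro}

We study the guessing framework of Liu, Ding, Sadeghi, and Rakotoarivelo \cite{liu2020}, which is built on index coding \cite{birk2006,bar2011,fundamentals}. A curator holds $n$ independent sources and makes one public announcement. From it, each user must recover a source with the help of the sources it already knows. The curator wants to minimize the maximal leakage \cite{issa2020} to an eavesdropper. Liu \emph{et al.} bound this leakage from below in two ways, by the clique number of the confusion graph and by a polymatroidal linear program. On $460$ of $500$ random systems with five binary sources, their greedy mechanism comes within a factor $1.2$ of the better bound.

The problem in \cite{liu2020} is one-shot, since each source is a single symbol. Later work lets each source be a long block. For uniform sources, the optimal leakage rate is then an index coding broadcast rate $\beta$ \cite{liu2022}. Does this rate, or either of the two bounds, predict the cost of a single disclosure?

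In zero-error source coding, the one-shot and amortized leakages coincide \cite{liu2021}. In index coding they can differ. The one-shot leakage of binary sources equals the parameter $\beta^*$ of Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite{alon2008}, who found systems with $\beta=2$ and $\beta^*=\log(n+1)$. To our knowledge, no gap of larger order in $n$ has been shown since, either for $\beta^*$ or for the optimal length $\beta_1$ of a binary index code. Polynomial gaps are known between linear and nonlinear codes \cite{lubetzky2009,blasiak2011}, and between $\beta$ and its combinatorial bounds \cite{blasiak2011,blasiak2010}. The difficulty here is that the converse must hold for every nonlinear one-shot mechanism and yet fail for long blocks.

We consider uniform sources, perfect decoding, and an adversary without side information. As in \cite{alon2008}, the number of users is unrestricted and many users may want the same source. Our contributions are as follows.

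First, we prove a new lower bound on the leakage (cf.\ Theorem~\ref{thm:converse}). It adds \emph{implied users} to the system, and their decoding constraints are in force as long as the total leakage in bits is small. Second, we design a block mechanism that does not have to serve these implied users (cf.\ Theorem~\ref{thm:mechanism}). Third, we combine the two to obtain the following separations.
\begin{itemize}
\item For every $\eta>0$ and arbitrarily large $K$, there are systems with $n=K^{O(1)}$ sources, $\beta\le K^{1+\eta}$, and one-shot leakage at least $K^2/4$. The gap can be made to persist for all block lengths up to any prescribed power of $K$ (cf.\ Theorem~\ref{thm:poly}).
\item For each fixed $k$ and infinitely many $n$, there are systems with $\beta\le16k$ and one-shot leakage at least $(\log n)^{k/12}$ (cf.\ Theorem~\ref{thm:bounded}). Hence no polynomial in $\beta$ and $\log n$ bounds the one-shot leakage.
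\end{itemize}
We also show that in our setting neither bound of \cite{liu2020} exceeds $\beta\log(n+1)$ for binary sources. Both can therefore be too small by a polynomial factor at once (cf.\ Corollary~\ref{cor:gap}). All gaps are measured in the number of sources. The systems of Theorem~\ref{thm:poly} have $\exp(n^{\Omega(1)})$ users, and we claim no new gap for systems with one user per source.

{\it Notation:} We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. Logarithms are to base $2$, except for $\ln$. The binary entropy function is $H_2$, and $\|\cdot\|$ is the Euclidean norm. The \emph{density} of a subset of a finite set is its probability under the uniform distribution. A \emph{rank function} is a monotone submodular set function $g$ with $g(\emptyset)=0$. We put $g(S|Z)\doteq g(S\cup Z)-g(Z)$. For fixed $Z$, this is again a rank function of $S$.

\section{System Model and Problem Formulation}\label{sec:model}

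The curator holds independent sources $X_1,\ldots,X_n$, each uniform on $\Sigma=\{0,1\}^\tau$. We call $\tau$ the \emph{block length}, and $\tau=1$ the \emph{one-shot} case. Write $X_S=(X_j:j\in S)$ and $X=X_{[n]}$. The curator publishes a finite-valued $Y$, drawn from a mechanism $P_{Y|X}$.

{\bf Privacy Metric:} The adversary sees only $Y$. The maximal leakage \cite{issa2020} to the adversary is
\begin{align}
\Lc_{\max}=\log\sum_y\max_xP_{Y|X}(y|x).\label{eq:maxl}
\end{align}

{\bf Utility Constraints:} A \emph{user} is a pair $(i,B)$ with $i\in[n]$ and $B\subseteq[n]\setminus\{i\}$. It wants $X_i$ and knows $X_A$, where $A=[n]\setminus(B\cup\{i\})$. Thus $B$ lists the other sources that it lacks. A \emph{system} is a set of $m$ users. A mechanism is \emph{valid} if every user has
\begin{align}
H(X_i|Y,X_A)=0.\label{eq:decode}
\end{align}
This is the model of \cite{liu2020} with $P=\emptyset$, one essential source per user, and all guessing gain thresholds equal to zero. For uniform sources, zero thresholds impose no constraint.

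{\bf Privacy-Utility Tradeoff:} Let $\Lc_\tau$ be the infimum of \eqref{eq:maxl} over valid mechanisms of block length $\tau$. Our aim is to compare $\Lc_1$ with the limit of $\Lc_\tau/\tau$.

\begin{definition}[Confusion graph \cite{bar2011,alon2008}]
Realizations $x,x'\in\Sigma^n$ are \emph{confusable} if, for some user $(i,B)$, they differ at $i$ and agree outside $B\cup\{i\}$. The graph $\Gamma_\tau$ on $\Sigma^n$ joins the confusable pairs. Its independence number is $\alpha(\Gamma_\tau)$ and its clique number is $\omega(\Gamma_\tau)$.
\end{definition}

The next identity follows from \cite{liu2021} and the vertex transitivity of $\Gamma_\tau$. We include the short proof.

\begin{lemma}\label{lem:alpha}
$\Lc_\tau=n\tau-\log\alpha(\Gamma_\tau)$.
\end{lemma}
\begin{IEEEproof}
A mechanism is valid exactly when $\{x:P_{Y|X}(y|x)>0\}$ is independent in $\Gamma_\tau$ for every $y$. In that case,
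\[
\sum_y\max_xP_{Y|X}(y|x)\ge\sum_{y,x}\frac{P_{Y|X}(y|x)}{\alpha(\Gamma_\tau)}=\frac{2^{n\tau}}{\alpha(\Gamma_\tau)}.
\]
Equality holds for $Y=X\oplus Z$, where $Z$ is independent of $X$ and uniform on a largest independent set. This mechanism is valid because translates of independent sets are independent.
\end{IEEEproof}

Let $\beta_\tau$ be the least number of bits in a fixed-length deterministic valid broadcast, and let $\beta=\lim_\tau\beta_\tau/\tau=\inf_\tau\beta_\tau/\tau$. By Lemma~\ref{lem:alpha} and \cite[Theorem~1.1]{alon2008}, $\Lc_1$ is the parameter $\beta^*$ of \cite{alon2008}. With positive probability, $\lceil n\tau2^{\Lc_\tau}\rceil$ random translates of a largest independent set cover $\Sigma^n$. Hence $\Lc_\tau\le\beta_\tau\le\Lc_\tau+\log(n\tau)+2$, and, as in \cite{liu2022},
\begin{align}
\lim_{\tau\to\infty}\Lc_\tau/\tau=\beta.\label{eq:rate}
\end{align}

\begin{remark}
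Lower bounds on $\Lc_\tau$ survive two relaxations. First, every valid mechanism has $I(X;Y)\ge\Lc_\tau$, since $H(X|Y)\le\log\alpha(\Gamma_\tau)$. Second, suppose only that all users decode correctly together with probability at least $1/2$. The realizations decoded correctly from a given $y$ still form an independent set, so the proof of Lemma~\ref{lem:alpha} gives $\Lc_{\max}\ge\Lc_\tau-1$.
\end{remark}

\section{Lower Bounds on the Privacy Leakage}\label{sec:lower}

We first show that the existing bounds cannot certify more than a logarithmic gap. We then derive a bound that can.

\subsection{Limits of the Clique and Polymatroidal Bounds}

The clique bound is $\Lc_\tau\ge\log\omega(\Gamma_\tau)$ \cite[Theorem~1]{liu2020}. The polymatroidal bound \cite[Theorem~2]{liu2020} comes from linear programs whose only constant terms, for zero thresholds, are source entropies.

\begin{lemma}\label{lem:old}
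For every system of Section~\ref{sec:model} with $\tau=1$, the polymatroidal bound is at most $\beta$, and
\[
\log\omega(\Gamma_1)\le\beta\log(n+1).
\]
\end{lemma}
\begin{IEEEproof}
By homogeneity, the polymatroidal bound at block length $\tau$ is $\tau$ times its value at block length $1$. It is at most $\Lc_\tau$, so \eqref{eq:rate} gives the first claim.

For the second claim we use a rank argument in the manner of Haemers \cite{haemers1979}. Call $j\in S$ \emph{exposed in $S$} if some user $(j,B)$ has $S\setminus\{j\}\subseteq B$. Two realizations are confusable exactly when the set on which they differ has an exposed element. Call $S$ \emph{acyclic} if each of its nonempty subsets has an exposed element, and let $r$ be the largest size of an acyclic set. The realizations that vanish outside an acyclic set form a clique. Hence $r\tau\le\Lc_\tau$ for all $\tau$, and $r\le\beta$.

For $x,x'\in\{0,1\}^n$ differing exactly on $E$, define
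\[
F_x(x')\doteq\sum_{S\subseteq E,\ S\text{ acyclic}}(-1)^{|S|}.
\]
The indicator of $S\subseteq E$ is a product of $|S|$ affine functions of $x'$. So $F_x$ is a real multilinear polynomial of degree at most $r$, and $F_x(x)=1$. Suppose that $j$ is exposed in $E$. Then a set $S\subseteq E\setminus\{j\}$ is acyclic if and only if $S\cup\{j\}$ is. The terms cancel in pairs, and $F_x(x')=0$. The polynomials $F_x$ indexed by a clique are therefore linearly independent, and $\omega(\Gamma_1)\le\sum_{s\le r}\binom ns\le(n+1)^r$.
\end{IEEEproof}

The homogeneity argument still applies if valid non-Shannon linear information inequalities are added to the programs.

\subsection{Lower Bound Based on Implied Users}

Consider a party that wants $X_i$ and lacks $X_R$. It need not be a user. Suppose, however, that it becomes a user once it learns any half of a long list of subsets of $R$ that overlap little.

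\begin{definition}[Implied user]\label{def:implied}
Let $M$ and $w$ be positive integers. A pair $(i,R)$ with $i\notin R$ is an \emph{$(M,w)$-implied user} if there are sets $T_1,\ldots,T_{2M}\subseteq R$ such that
\begin{itemize}
\item each element of $R$ lies in at most $w$ of the sets;
\item $(i,R\setminus\bigcup_{a\in J}T_a)$ is a user for every $J\subseteq[2M]$ with $|J|=M$.
\end{itemize}
Let $\Lambda_{M,w}$ be the minimum of $g([n])$ over rank functions $g$ with $g(\{i\}|R)\ge1$ for every $(M,w)$-implied user $(i,R)$.
\end{definition}

The key lemma says that any two dense sets contain realizations agreeing on half of the $T_a$.

\begin{lemma}\label{lem:agree}
Let $T_1,\ldots,T_{2M}\subseteq R$ cover each element at most $w$ times. Let $C_0,C_1\subseteq\Sigma^R$ each have density at least $2^{-\ell}$. If $M\ge64^w\ell$, then there are $x\in C_0$, $x'\in C_1$, and $J\subseteq[2M]$ with $|J|=M$ such that $x$ and $x'$ agree on $\bigcup_{a\in J}T_a$.
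\end{lemma}

See Appendix~\ref{app:agree} for the proof. For $w=1$, the lemma is a form of the blowing-up lemma \cite{marton1986}. We need it for overlapping sets.

\begin{theorem}\label{thm:converse}
For every system of Section~\ref{sec:model} and all positive integers $\tau$, $M$, and $w$,
\begin{align}
\Lc_\tau\ge\min\Big\{\frac{M}{64^w}-5,\ \frac\tau2\Lambda_{M,w}\Big\}.\label{eq:converse}
\end{align}
\end{theorem}
\begin{IEEEproof}
Put $\ell=\Lc_\tau+5$. We may assume $M\ge64^w\ell$, as otherwise \eqref{eq:converse} holds. Let $C$ be a largest independent set of $\Gamma_\tau$. By Lemma~\ref{lem:alpha}, it has density $2^{-\Lc_\tau}$. Let $Z$ be uniform on $C$, and define
\[
g(S)\doteq\tau|S|-H(Z_S|Z_{[n]\setminus S}).
\]
For $i\notin R$ and $A=[n]\setminus(R\cup\{i\})$, the chain rule gives
\begin{align}
g(\{i\}|R)=\tau-H(Z_i|Z_A).\label{eq:increment}
\end{align}
This is nonnegative and nonincreasing in $R$. So $g$ is a rank function, and $g([n])=\Lc_\tau$.

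Let $(i,R)$ be an implied user. For $x_A\in\Sigma^A$ and $v\in\Sigma$, consider the section
\[
C(x_A,v)\doteq\{z_R:z\in C,\ z_A=x_A,\ z_i=v\}.
\]
Call it \emph{heavy} if its density in $\Sigma^R$ is at least $2^{-\ell}$.

For each $x_A$, at most one $v$ gives a heavy section. Otherwise, Lemma~\ref{lem:agree} yields two elements of $C$ that differ at $i$ and agree on $A\cup\bigcup_{a\in J}T_a$, with $|J|=M$. They are confusable by Definition~\ref{def:implied}, a contradiction.

Now guess $Z_i$ from $Z_A$ by choosing the value with a heavy section, if there is one. The sections that are not heavy account for at most $2^{-\ell}2^{n\tau}=|C|/32$ elements of $C$. The guess is thus wrong with probability at most $1/32$, and Fano's inequality gives
\[
H(Z_i|Z_A)\le H_2(1/32)+\tau/32\le\tau/2.
\]
By \eqref{eq:increment}, the function $2g/\tau$ is feasible in Definition~\ref{def:implied}. Hence $2\Lc_\tau/\tau\ge\Lambda_{M,w}$.
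\end{IEEEproof}

The first term of \eqref{eq:converse} does not grow with $\tau$. This is why the bound escapes the homogeneity argument of Lemma~\ref{lem:old}.

\section{Privacy Mechanism Design}\label{sec:mechanism}

We now describe a class of systems with a cheap block mechanism. The mechanism is a variant of the local coloring scheme of Shanmugam, Dimakis, and Langberg \cite{shanmugam2013}, combined with an outer erasure code.

A \emph{labeling} is a map $h$ from $[n]$ to any set. Given a positive integer $D$, we say that $h$ \emph{serves} $(i,B)$ if
\[
|h(B)|<D\quad\text{and}\quad h(i)\notin h(B).
\]
For a list $\mathbf h=(h_1,\ldots,h_{4M})$ of labelings, let $\mathcal S(\mathbf h,D)$ be the system whose users are all pairs $(i,B)$ that are served by at least $M$ members of the list.

\begin{theorem}\label{thm:mechanism}
The system $\mathcal S(\mathbf h,D)$ has $\beta\le4D$. A linear mechanism achieves rate $4D$ at block length $M\lceil\log\max\{n,4M\}\rceil$.
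\end{theorem}
\begin{IEEEproof}
Let $\mathbb F$ be the field of size $2^{\lceil\log\max\{n,4M\}\rceil}$, and choose distinct $\zeta_1,\ldots,\zeta_{4M}\in\mathbb F$. Rename the values of each $h_a$ as distinct elements of $\mathbb F$. Regard source $j$ as a polynomial $p_j$ over $\mathbb F$ of degree less than $M$. With the convention $0^0=1$, the curator publishes
\[
Y_{a,e}=\sum_{j\in[n]}h_a(j)^e\,p_j(\zeta_a),\quad a\in[4M],\ e\in[0:D-1].
\]
It sends $4MD$ field elements, while each source consists of $M$.

Suppose that $h_a$ serves the user $(i,B)$. The user subtracts the terms it knows and groups the remaining terms by label. This leaves a Vandermonde system of $D$ equations in at most $D$ unknowns, one for each label in $h_a(B\cup\{i\})$. Since $h_a(i)\notin h_a(B)$, the unknown with label $h_a(i)$ is $p_i(\zeta_a)$. The user thus obtains at least $M$ evaluations of $p_i$, and these determine $p_i$.
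\end{IEEEproof}

The implied users of this system are easy to recognize.

\begin{lemma}\label{lem:recognize}
Let $i\notin R$. Suppose that for $2M$ distinct indices $a$ there are sets $T_a\subseteq R$ such that $h_a$ serves $(i,R\setminus T_a)$. Suppose also that these sets cover each element at most $w$ times. Then $(i,R)$ is an $(M,w)$-implied user of $\mathcal S(\mathbf h,D)$.
\end{lemma}
\begin{IEEEproof}
A labeling that serves $(i,B)$ also serves $(i,B')$ for every $B'\subseteq B$. So for any set $J$ of $M$ of these indices, each $h_a$ with $a\in J$ serves $(i,R\setminus\bigcup_{a'\in J}T_{a'})$.
\end{IEEEproof}

The pair $(i,R)$ itself may be served by no labeling at all. Each element of $R$ spoils only a few labelings, but together they may spoil every one.

\section{Gaps Between One-Shot and Amortized Leakage}\label{sec:gaps}

It remains to find labelings for which $\Lambda_{M,w}$ is much larger than $D$. We index the sources by points of Euclidean space and use locality-sensitive hashes \cite{datar2004} as labelings. To bound $\Lambda_{M,w}$ we use the following inequality, of the kind used for alignment chains in index coding \cite{blasiak2010,jafar2014}.

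\begin{lemma}\label{lem:path}
For a rank function $f$ and sets $S_0,\ldots,S_t$,
\begin{align}
\sum_{s=1}^tf(S_{s-1}\cup S_s)\ge f(S_0\cup S_t)+\sum_{s=1}^{t-1}f(S_s).\label{eq:path}
\end{align}
\end{lemma}
\begin{IEEEproof}
By monotonicity and submodularity,
\begin{align*}
f(S_0\cup S_t)&\le f(S_0\cup\cdots\cup S_t)\\
&\le f(S_0\cup S_1)+\sum_{s=2}^tf(S_s|S_{s-1}).
\end{align*}
Rearranging gives \eqref{eq:path}.
\end{IEEEproof}

\subsection{A Polynomial Gap}

The construction rests on two properties of a unit cube in a high-dimensional grid. Under a random hash, each vertex of the cube almost always gets a label from a short list. Yet, by Lemma~\ref{lem:path}, a random unit cube has at least half the expected rank of a suitable random set of $K$ distant points. With $K$ cubes, the block mechanism pays little more than $K$, while the implied users force a rank of order $K^2$.

\begin{theorem}\label{thm:poly}
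For every $\eta\in(0,1)$ and integer $b\ge0$, there is a constant $\gamma$ with the following property. For every sufficiently large power of two $K$, some system of Section~\ref{sec:model} with $K\le n\le K^\gamma$ sources, and no restriction on the number of users, satisfies
\[
\beta\le K^{1+\eta}\quad\text{and}\quad\frac{\Lc_\tau}{\tau}\ge\frac{K^2}4\ \text{ for all }\tau\le K^b.
\]
\end{theorem}

\begin{IEEEproof}
Choose $\lambda\in(0,1/2)$ and then an integer $t>16$ such that
\[
2(b+4)H_2(\lambda)\le\eta/2,\qquad(4/\sqrt t)^\lambda\le1/4.
\]
Put $w=\lceil32t\log(t+1)\rceil$. These constants depend only on $\eta$ and $b$. For $K=2^k$, set
\begin{alignat*}{2}
N&=16kt,&\qquad M&=K^{b+3},\\
p&=2(b+4)k,&\qquad D&=\lceil2K^{1+\eta/2}\rceil.
\end{alignat*}
Let $V=[0:t]^N$ and index the sources by $[K]\times V$. Then $n=K^\gamma$ with $\gamma=1+16t\log(t+1)$, and $|V|^2\le K^w$. Call a pair $x,y\in V$ \emph{near} if $\|x-y\|\le\sqrt N$, and \emph{far} if $\|x-y\|\ge t\sqrt k$. The ratio of these thresholds is $4/\sqrt t<1$.

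\emph{Step 1: The labelings.} Let $G$ be a standard Gaussian vector in $\mathbb R^N$, and let $U$ be independent of $G$ and uniform on $[0,1)$. Assign to $x\in V$ the bit
\[
\big\lfloor\langle G,x\rangle/(t\sqrt k)+U\big\rfloor\bmod2.
\]
Given $G$, the bits of $x$ and $y$ differ with probability $\mathrm{dist}(z,2\mathbb Z)$, where $z=\langle G,x-y\rangle/(t\sqrt k)$. For every real $z$,
\[
(1-\cos\pi z)/\pi\le\mathrm{dist}(z,2\mathbb Z)\le|z|.
\]
So the bits of a near pair differ with probability at most $4/\sqrt t$. The bits of a far pair differ with probability at least $(1-e^{-\pi^2/2})/\pi>0.3$.

Let $\phi:V\to\{0,1\}^p$ consist of $p$ independent bits of this kind. A near pair \emph{fails} under $\phi$ if its images differ in more than $\lambda p$ positions. This has probability at most $2^p(4/\sqrt t)^{\lambda p}\le2^{-p}$. A far pair \emph{fails} if its images are equal. This has probability at most $0.7^p$. Both probabilities are at most $2^{-p/2}=K^{-(b+4)}$.

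Draw $\phi_1,\ldots,\phi_{4M}$ independently. The probability that some pair fails under more than $w$ of them is at most
\[
|V|^2\big(4MK^{-(b+4)}\big)^{w+1}\le4^{w+1}/K,
\]
which is less than $1$ for large $K$. Fix maps under which every pair fails at most $w$ times, and put $h_a(\kappa,x)=(\kappa,\phi_a(x))$. Our system is $\mathcal S(\mathbf h,D)$. By Theorem~\ref{thm:mechanism}, $\beta\le4D\le K^{1+\eta}$ for large $K$.

\emph{Step 2: Implied users.} For $c\in[0:t-1]^N$, let $Q(c)=c+\{0,1\}^N$. Every point of $Q(c)$ is near $c$. Take $\kappa\in[K]$, corners $c_1,\ldots,c_{\kappa-1}$, a point $x\in V$, and a set $F\subseteq V$ of fewer than $K$ points, each far from $x$. Put
\begin{align}
Z_\kappa=\bigcup_{j<\kappa}\{j\}\times Q(c_j),\quad R=Z_\kappa\cup(\{\kappa\}\times F).\label{eq:R}
\end{align}
We claim that $((\kappa,x),R)$ is an $(M,w)$-implied user.

For $a\in[2M]$, let $T_a$ consist of the sources $(j,y)\in Z_\kappa$ for which the pair $c_j,y$ fails under $\phi_a$, and the sources $(\kappa,y)$ with $y\in F$ for which the pair $x,y$ fails under $\phi_a$. By Step 1, each element lies in at most $w$ of these sets.

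No element of $R\setminus T_a$ has the label $h_a(\kappa,x)$. The remaining points of $Q(c_j)$ are mapped by $\phi_a$ into the Hamming ball of radius $\lambda p$ around $\phi_a(c_j)$. This ball has at most $2^{pH_2(\lambda)}\le K^{\eta/2}$ elements. Hence
\[
|h_a(R\setminus T_a)|\le(K-1)(K^{\eta/2}+1)<D,
\]
and Lemma~\ref{lem:recognize} proves the claim.

\emph{Step 3: The rank of a random cube.} Let $g$ be feasible in Definition~\ref{def:implied}. Fix $\kappa$ and $c_1,\ldots,c_{\kappa-1}$, and define the rank function
\[
f(S)\doteq g(\{\kappa\}\times S\,|\,Z_\kappa),\qquad S\subseteq V.
\]
By Step 2 and the chain rule, $f(S)\ge K$ whenever $S$ contains $K$ pairwise far points.

Let $c$ be uniform on $[0:t-1]^N$. Then $Q(c)$ is a product of $N$ independent factors, each uniform on the $t$ sets
\[
\{0,1\},\ \{1,2\},\ \ldots,\ \{t-1,t\}.
\]
Let $E_1,\ldots,E_N$ be independent, each uniform on the $t$ sets
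\[
\{0,t\},\ \{1\},\ \{2\},\ \ldots,\ \{t-1\}.
\]
Fix all factors of a product set but the $l$th, and let $S_s$ be the product with $\{s\}$ in position $l$. Inequality \eqref{eq:path}, divided by $t$, says that replacing a factor of the first kind by $E_l$ does not increase the expectation of $f$. Replacing the factors one at a time gives
\begin{align}
\E f(Q(c))\ge\E f(E_1\times\cdots\times E_N).\label{eq:cube}
\end{align}

The number of $l$ with $E_l=\{0,t\}$ is binomial, with mean $16k$ and variance at most $16k$. By Chebyshev's inequality, it is at least $8k$ with probability at least $1/2$. By the Gilbert--Varshamov bound, $\{0,t\}^{8k}$ contains at least $2^{8k(1-H_2(1/8))}\ge K$ points that pairwise differ in at least $k$ coordinates. Such points are at distance at least $t\sqrt k$. So with probability at least $1/2$, the product in \eqref{eq:cube} contains $K$ pairwise far points. Therefore
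\begin{align}
\E f(Q(c))\ge K/2.\label{eq:halfK}
\end{align}

\emph{Step 4: Conclusion.} Choose $c_1,\ldots,c_K$ independently and uniformly. Since $c_\kappa$ is independent of $Z_\kappa$, the chain rule and \eqref{eq:halfK} give
\[
g([n])\ge\sum_{\kappa=1}^K\E\,g(\{\kappa\}\times Q(c_\kappa)\,|\,Z_\kappa)\ge\frac{K^2}2.
\]
Thus $\Lambda_{M,w}\ge K^2/2$, and Theorem~\ref{thm:converse} yields
\[
\Lc_\tau\ge\min\{K^{b+3}/64^w-5,\ \tau K^2/4\}.
\]
For large $K$ and $\tau\le K^b$, the second term is the smaller.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
There is a constant $c>0$ such that, for infinitely many $n$, some system of Section~\ref{sec:model} with $n$ sources and an unrestricted number of users satisfies
\[
\beta_1\ge\beta^*=\Lc_1\ge n^c\,\beta\log(n+1).
\]
On these systems, every valid one-shot mechanism leaks at least $n^c$ times the larger of the two bounds of \cite{liu2020}.
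\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:poly} with $\eta=1/2$ and $b=0$ gives $\Lc_1/\beta\ge n^{1/(2\gamma)}/4$. Take $c=1/(3\gamma)$ and apply Lemma~\ref{lem:old}.
\end{IEEEproof}

\subsection{Gaps at Bounded Broadcast Rate}

In Theorem~\ref{thm:poly}, the lower bound on $\Lc_1$ is about the square of the upper bound on $\beta$. One might still hope that $\Lc_1$ is always polynomial in $\beta$ and $\log n$, or at least that $\Lc_1=O(\log n)$ when $\beta$ is bounded. The next result rules out both.

\begin{theorem}\label{thm:bounded}
For every sufficiently large integer $N$ and every integer $1\le k\le N^{1/20}$, some system of Section~\ref{sec:model} with $n=(2N+1)^N$ sources, and no restriction on the number of users, satisfies
\[
\beta\le16k\quad\text{and}\quad\Lc_1\ge N^{k/10}\ge(\log n)^{k/12}.
\]
\end{theorem}

See Appendix~\ref{app:bounded} for the proof.

\section{Concluding Remarks}\label{sec:conclusion}

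The close agreement between bounds and mechanisms that \cite{liu2020} observed on small systems does not extend to all systems. When the users are numerous, one disclosure can cost polynomially more than the amortized rate. Neither a larger clique nor additional linear information inequalities can detect this cost.

Our results have three limitations. The exponent $c$ in Corollary~\ref{cor:gap} is very small, and we have not optimized it. The labelings are chosen at random. Finally, systems of the form $\mathcal S(\mathbf h,D)$ need many users to show such a gap. With positive probability, $O(\log m)$ random members of the list $\mathbf h$ serve all $m$ users, and the Vandermonde step of Theorem~\ref{thm:mechanism} then gives $\Lc_1=O(D\log m\log n)$. The systems of Theorem~\ref{thm:poly} therefore have $m=\exp(n^{\Omega(1)})$.

We leave open whether a polynomial gap occurs with polynomially many users, and whether $\Lc_1$ can be polynomial in $n$ while $\beta$ stays bounded.

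\appendices

\section{Proof of Lemma \ref{lem:agree}}\label{app:agree}

We build $J$ one index at a time, together with an assignment $z\in\Sigma^T$, where $T=\bigcup_{a\in J}T_a$. For $e\in\{0,1\}$, let $\mu_e$ be the density in $\Sigma^{R\setminus T}$ of the section
\[
\{x_{R\setminus T}:x\in C_e,\ x_T=z\}.
\]
Put $\Phi=-\ln(\mu_0\mu_1)$. Initially $J=\emptyset$ and $\Phi\le2\ell\ln2$.

We claim that if $|J|<M$ and $\Phi\le M/(2w)$, then one index can be added so that $\Phi$ grows by a factor of at most $1+3w/M$. This suffices. During the first $M$ steps,
\[
\Phi\le(2\ell\ln2)\,e^{3w}\le\frac{64^w\ell}{2w}\le\frac M{2w},
\]
because $(4\ln2)we^{3w}\le(3e^3)^w\le64^w$. So all $M$ steps can be made. At the end $\Phi$ is finite, both sections are nonempty, and they supply $x$ and $x'$.

To prove the claim, let $P_e$ be the uniform distribution on the section of $C_e$. Its relative entropy from the uniform distribution on $\Sigma^{R\setminus T}$ is $-\ln\mu_e$ nats. Let $P_{e,a}$ be its marginal on $T_a\setminus T$, and let $u_a$ be the uniform distribution on $\Sigma^{T_a\setminus T}$. Then
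\begin{align}
\sum_{a\notin J}\KL(P_{e,a}\|u_a)\le-w\ln\mu_e.\label{eq:shearer}
\end{align}
This is the relative entropy form \cite{gavinsky2015} of Shearer's inequality \cite{chung1986}. To derive it, add singletons to the family until each coordinate is covered exactly $w$ times, which can only increase the left side. Shearer's inequality says that the marginal entropies then sum to at least $w$ times the joint entropy, and \eqref{eq:shearer} follows.

At least $M$ indices lie outside $J$. So one of them satisfies
\[
\KL(P_{0,a}\|u_a)+\KL(P_{1,a}\|u_a)\le\varepsilon\doteq w\Phi/M\le1/2.
\]
For distributions $P$ and $P'$, we have $\|\sqrt P-\sqrt{P'}\|^2\le\KL(P\|P')$. The triangle inequality therefore gives $\|\sqrt{P_{0,a}}-\sqrt{P_{1,a}}\|^2\le2\varepsilon$, that is,
\[
\sum_vu_a(v)\sqrt{\frac{P_{0,a}(v)P_{1,a}(v)}{u_a(v)^2}}\ge1-\varepsilon.
\]
Hence some $v$ has
\[
\frac{P_{0,a}(v)P_{1,a}(v)}{u_a(v)^2}\ge(1-\varepsilon)^2\ge e^{-3\varepsilon}.
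\]
Add $a$ to $J$ and extend $z$ by $v$. This multiplies $\mu_e$ by $P_{e,a}(v)/u_a(v)$. So $\Phi$ grows by at most $3\varepsilon=3w\Phi/M$, as claimed.

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

All estimates below hold for large $N$, uniformly in $k\le N^{1/20}$. Index the sources by $V=\frac1N\mathbb Z^N\cap[-1,1]^N$, and set
\begin{gather*}
\delta=N^{-1/3},\qquad r=1/(32k),\qquad D=3k+1,\\
w=\lceil\sqrt N\rceil,\qquad M=2^{7w}.
\end{gather*}
Call a pair of points of $V$ \emph{near} if their distance is at most $\delta$, and \emph{far} if it is at least $1/4$. The \emph{ball} with center $c\in V$ is the set of points of $V$ near $c$.

\emph{Step 1: The labelings.} For a standard Gaussian vector $G$, let $h(x)=\lfloor\langle G,x\rangle/r\rfloor$. A near pair $x,y$ \emph{fails} if $|\langle G,x-y\rangle|>r$. This has probability at most
\[
2e^{-r^2/(2\delta^2)}\le2\exp(-N^{17/30}/2048)\le\exp(-N^{0.56}).
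\]
A far pair \emph{fails} if $|\langle G,x-y\rangle|\le2r$. This has probability at most $16r/\sqrt{2\pi}\le1/(4k)$.

Draw $h_1,\ldots,h_{4M}$ independently. A given near pair fails more than $w$ times with probability at most
\[
\big(4M\exp(-N^{0.56})\big)^{w+1}\le\exp(-N^{1.05}).
\]
By Hoeffding's inequality, a given far pair fails more than $2M/k$ times with probability at most $\exp(-M/(2k^2))$. There are only $\exp(O(N\log N))$ pairs, so we can fix labelings for which none of these events occurs. Our system is $\mathcal S(\mathbf h,D)$. Theorem~\ref{thm:mechanism} gives $\beta\le4(3k+1)\le16k$.

\emph{Step 2: Implied users.} Suppose that $R$ is covered by at most $k$ balls whose centers are all far from $x$. We claim that $(x,R)$ is an $(M,w)$-implied user.

Clearly $x\notin R$. At most $2M$ labelings make a pair consisting of $x$ and a center fail. Choose $2M$ of the other labelings. Assign to each $y\in R$ the center $c(y)$ of one of the balls containing it. For each chosen $h_a$, let $T_a$ be the set of $y\in R$ for which the pair $y,c(y)$ fails. Each $y$ lies in at most $w$ of these sets.

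Let $G_a$ be the vector defining $h_a$. If $y\in R\setminus T_a$, then $|h_a(y)-h_a(c(y))|\le1$ and $|\langle G_a,x-y\rangle|>r$. So $R\setminus T_a$ has at most $3k$ labels, and none of them is $h_a(x)$. Lemma~\ref{lem:recognize} proves the claim.

\emph{Step 3: Random subsets of a ball.} Let $\nu:\mathbb R^N\to V$ clip each coordinate to $[-1,1]$ and round it to a nearest multiple of $1/N$. Then
\begin{align}
\|\nu(u)-\nu(v)\|\le\|u-v\|+N^{-1/2}.\label{eq:round}
\end{align}
Put $t=\lceil10N^{5/6}\rceil$ and $\theta=\pi/(2t)$. We define random tuples $\Omega_l$ of $2^l$ vectors. The tuple $\Omega_0$ is a single vector with law $\mathcal N(0,I/N)$. Given an independent copy $\Omega_l'$ of $\Omega_l$, let
\[
\Omega_{l+1}=(\Omega_l,\ \cos\theta\,\Omega_l+\sin\theta\,\Omega_l').
\]
Write $\nu(\Omega_l)\subseteq V$ for the set of images of the vectors in $\Omega_l$. We need two facts.
\begin{itemize}
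\item[(a)] For $l\le N$, the set $\nu(\Omega_l)$ lies in one ball with probability at least $1/2$.
\item[(b)] Given at most $k$ points of $V$, the point $\nu(\Omega_0)$ is far from all of them with probability at least $1/2$.
\end{itemize}

For (a), induction shows that $\Omega_l$ is centered and jointly Gaussian, and that each of its vectors has law $\mathcal N(0,I/N)$. It also shows that the cross-covariance of each vector with the first is $(\cos\theta)^jI/N$ for some $j\le l$. Their difference thus has law $\mathcal N(0,\sigma^2I/N)$, with $\sigma^2=2(1-\cos^j\theta)\le N\theta^2$. By Gaussian concentration, its norm exceeds $3\theta\sqrt N$ with probability at most $e^{-2N}$. We have $3\theta\sqrt N\le\delta/2$ and $N^{-1/2}\le\delta/2$. So (a) follows from \eqref{eq:round} and a union bound over at most $2^N$ vectors.

For (b), fix $c\in V$. If $\nu(\Omega_0)$ is not far from $c$, then $\Omega_0\notin[-1,1]^N$ or $\|\Omega_0-c\|<1/2$. The first event has probability at most $2Ne^{-N/2}$. The second has probability at most
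\[
e^{N/4}\,\E e^{-N\|\Omega_0-c\|^2}\le e^{N/4}3^{-N/2}.
\]
Both bounds are exponentially small in $N$, which proves (b).

\emph{Step 4: Growth of the rank.} Let $g$ be feasible in Definition~\ref{def:implied}. For $0\le j\le k$, define
\[
\Psi(l,j)\doteq\min_Z\E\,g(\nu(\Omega_l)\,|\,Z),
\]
where $Z$ ranges over the subsets of $V$ that are covered by at most $j$ balls. Put $\Psi(l,k+1)=0$. By Step 2 and (b), $\Psi(0,j)\ge1/2$ for $j\le k$. We claim that for $l<N$ and $j\le k$,
\begin{align}
\Psi(l+1,j)\ge\Psi(l,j)+\frac1{2t}\Psi(l,j+1).\label{eq:recursion}
\end{align}

We use the Gaussian rotation of Maurey and Pisier \cite{pisier1986}. Fix $Z$ covered by at most $j$ balls, and let $f=g(\cdot|Z)$. For independent copies $\Omega,\Omega'$ of $\Omega_l$, set
\begin{align*}
\Omega(s)&=\cos(s\theta)\,\Omega+\sin(s\theta)\,\Omega',\\
\Omega^\perp(s)&=-\sin(s\theta)\,\Omega+\cos(s\theta)\,\Omega'.
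\end{align*}
By rotation invariance, these are again independent copies of $\Omega_l$. Moreover, $\Omega(s+1)=\cos\theta\,\Omega(s)+\sin\theta\,\Omega^\perp(s)$. Hence $(\Omega(s),\Omega(s+1))$ has the law of $\Omega_{l+1}$, while $\Omega(0)=\Omega$ and $\Omega(t)=\Omega'$.

Apply Lemma~\ref{lem:path} with $S_s=\nu(\Omega(s))$, take expectations, and divide by $t$. This gives
\begin{align*}
\E f(\nu(\Omega_{l+1}))\ge{}&\E f(\nu(\Omega_l))\\
&+\frac1t\,\E\,g\big(\nu(\Omega')\,\big|\,Z\cup\nu(\Omega)\big).
\end{align*}
By (a), the set $Z\cup\nu(\Omega)$ is covered by at most $j+1$ balls with probability at least $1/2$. It is independent of $\Omega'$, and conditional ranks are nonnegative. So the last expectation is at least $\Psi(l,j+1)/2$, which proves \eqref{eq:recursion}.

\emph{Step 5: Conclusion.} By \eqref{eq:recursion}, Pascal's rule, and induction on $l$,
\[
\Psi(l,j)\ge\frac12\binom l{k-j}(2t)^{-(k-j)}.
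\]
Since $N/(2tk)\ge N^{7/60}/21\ge4N^{1/10}$, it follows that
\[
g([n])\ge\Psi(N,0)\ge\frac12\Big(\frac N{2tk}\Big)^k\ge2N^{k/10}.
\]
Theorem~\ref{thm:converse} now gives $\Lc_1\ge\min\{2^w-5,\,N^{k/10}\}=N^{k/10}$, because $w\ge\sqrt N$ and $k\le N^{1/20}$. Finally, $\log n=N\log(2N+1)\le N^{6/5}$, so $N^{k/10}\ge(\log n)^{k/12}$.

\end{document}
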